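\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{mydef}{Definition}
\newcommand{\be}{\bm\beta}
\newcommand{\De}{\bm\Delta}
\newcommand{\brho}{\bm\rho}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bze}{\bm\zeta}
\newcommand{\bsi}{\bm\sigma}
\newcommand{\vt}{\bm\vartheta}
\newcommand{\Si}{\bm\Sigma}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bW}{\mathbf W}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
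\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eb}{\bar\epsilon}

\title{Implicit Regularization in Over-Parameterized Support Vector Machines Beyond the Near-Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unpenalized gradient descent on the over-parameterized hinge loss. Sui, He and Bai gave the squared error bound $s\log p/n$ for this algorithm, assuming independent sub-Gaussian features, incoherence, and a gap between strong and weak signals. We replace these conditions by regularity of the population risk and improve the rate. For arbitrary sparse signals and correlated features with only two moments and bounded column norms, every iterate in an explicit window attains the minimax rate $s\log(ep/s)/n$ once $n\gtrsim s\log(ep/s)$. For sub-Gaussian features and strong signals, the error is smaller. It is of the oracle order $s/n$ when the irrelevant features are independent noise. If the signals have comparable sizes and $p\ge n$, it remains $O(s/n)$ under summable dependence and is $O(s\sqrt{\log p\log\log p}/n)$ with no further condition on the dependence. The proof shows that the set of coordinates visited by gradient descent has a short description.
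\end{abstract}

\section{Introduction}

The parameterization of a model can regularize it even when the objective contains no penalty. A basic example is $\be=\bw\odot\bw-\bv\odot\bv$. For least squares, gradient descent on $(\bw,\bv)$ with a small initialization and early stopping recovers sparse vectors, and for strong signals its error does not depend on the dimension \cite{VKR19,ZYH}.

Sui, He and Bai \cite{SHB} brought this method to support vector machines (SVMs). Their Theorem 2 states that $\|\be_t-\be^*\|^2\lesssim s\log p/n$ over a window of iterations, where $\be^*\in\RR^p$ is the $s$-sparse minimizer of the population hinge risk. It assumes i.i.d.\ sub-Gaussian entries, a gap separating strong from weak signals, and coherence $O(1/(\kappa s\log p))$, where $\kappa$ is the ratio of the largest to the smallest strong signal. For $p\ge2n$, coherence is at least of order $n^{-1/2}$, so this requires $n\gtrsim\kappa^2s^2\log^2p$.

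Their simulations suggest that more is true. The method is close to the oracle that knows the support, and it tolerates correlated and $t(3)$ features. We prove results of both kinds for the same iteration.

\subsection{Our Contributions}

First, we obtain the minimax rate $s\log(ep/s)/n$ from $n\gtrsim s\log(ep/s)$ samples (Theorem \ref{t1}). We need no incoherence, independence of features, signal gap, or bound on $\kappa$. Second moments and bounded column norms replace sub-Gaussian tails. The guarantee concerns individual iterates, and the step size is independent of the smoothing parameter, which may be zero.

Second, we go below the near-oracle rate (Theorem \ref{t2}). Take the design and signal model of \cite{SHB}, with $s_1$ strong and $s_2$ weak signals and a label that depends only on the relevant features. Our bound is then $(s_1+s_2\log p)/n$. For strong signals of comparable size, the oracle rate extends to correlated designs such as Gaussian autoregressions. For every sub-Gaussian design satisfying our assumptions, the factor $\log p$ falls to $\sqrt{\log p\log\log p}$.

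Third, we give a counting argument for the supports visited by gradient descent. With correlated features, irrelevant coordinates can become active, and the usual union bound charges $\log p$ for each. We show that most of them can be predicted from a few population gradients along the path.

Our hypotheses are not a subset of those in \cite{SHB}. We add regularity conditions on the risk, use narrower ranges for the initialization and smoothing parameters, and stop in a different window. Section \ref{theory} discusses these choices. No result of \cite{SHB} is used in our proofs.

\subsection{Related Work}

For least squares, minimax and dimension-free rates were obtained under restricted isometry in \cite{VKR19,ZYH}. Ma and Fattahi \cite{MF} treat the absolute loss with isotropic Gaussian features. In classification, the closest work after \cite{SHB} is by Ghosh, Yu, Warmuth and Bartlett \cite{GYWB}, who obtain excess risk $O(s\log p/n)$ for Hadamard gradient flow in a logistic model with isotropic Gaussian features. Risk bounds for early-stopped mirror descent appear in \cite{VKR20,PZTT}. We know of no earlier bound below $s\log p/n$ for this algorithm with the hinge loss.

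Among explicitly regularized SVMs, the $\ell_1$ penalty attains $s\log p/n$ \cite{PWW}. Dedieu \cite{Ded} obtains $s\log(p/s)/n$ for the $\ell_1$ and Slope penalties under a sub-Gaussian condition on the score. Oracle properties are known for nonconvex penalties \cite{ZWWL,PWW}. Curvature of the population hinge risk was studied in \cite{Koo}.

Several of our tools are borrowed. The relative entropy potential comes from exponentiated gradient methods \cite{KW}, whose link to this parameterization is discussed in \cite{VKR20}. The passage from averages to individual iterates is the argument of Shamir and Zhang \cite{SZ}. Our potential and dual energy estimates adapt ideas from inverse scale space methods \cite{BRH,ORXYY}. Truncation combined with contraction is used for robust mean estimation in \cite{LM}. The counting argument combines Maurey's empirical method \cite{Pis} with the idea of sample compression \cite{LW}.

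\section{Model and Algorithms}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\odot$ for the entrywise product. Absolute values, squares and ceilings of vectors and matrices are entrywise. The vector $\bb_A$ agrees with $\bb$ on $A$ and vanishes elsewhere, and $\RR^A$ is the space of vectors supported in $A$. Empirical and population means are denoted by $P_n$ and $P$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the number $L\ge1$ in the assumptions below, and unnumbered ones may change from line to line.

\subsection{Gradient descent on the over-parameterized hinge loss}

Let $(\bx_i,y_i)_{i\le n}$ be independent copies of $(\bx,y)\in\RR^p\times\{-1,1\}$. Put $\bz=y\bx$ and $F(\be)=\EE(1-\bz^T\be)_+$. Let $\be^*$ minimize $F$, with support $S$ of size $s\ge1$.

Nesterov smoothing with parameter $\gamma>0$ uses the weight $\mu(u)=\operatorname{median}\{0,(1-u)/(n\gamma),1\}$. For $\gamma=0$, set $\mu(u)=\one\{u<1\}$. Define
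\[
\widehat F(\be)=\frac1n\sum_{i=1}^n\int_{\bz_i^T\be}^\infty\mu(u)\,du,\qquad G(\be)=\frac1n\sum_{i=1}^n\mu(\bz_i^T\be)\bz_i .
\]
The function $\widehat F$ is convex, with subgradient $-G$. The iteration of \cite{SHB} starts at $\bw_0=\bv_0=\alpha\one$ and sets
\begin{equation}\label{alg}
\begin{gathered}
\be_t=\bw_t^2-\bv_t^2,\qquad \bg_t=G(\be_t),\\
\bw_{t+1}=\bw_t\odot(\one+2\eta\bg_t),\qquad \bv_{t+1}=\bv_t\odot(\one-2\eta\bg_t).
\end{gathered}
\end{equation}
Throughout, $\Gamma=\log(1/\alpha)$.

\section{Theoretical Analysis}\label{theory}

\begin{ass}\label{a1}
$\EE\bx\bx^T\preceq L\bI$, and $\EE[|\bx^T\bu|\one\{|\bz^T\be-1|\le a\}]\le La$ for all $\be$, all unit vectors $\bu$ and all $0<a\le1/2$.
\end{ass}

This implies $\PP(\bz^T\be=1)=0$, so $F$ is differentiable and $\nabla F(\be)=-\EE[\one\{\bz^T\be<1\}\bz]$.

\begin{ass}\label{a2}
There is a symmetric matrix $\bH$ with $L^{-1}\bI\preceq\bH\preceq L\bI$ such that $\|\nabla F(\be)-\bH(\be-\be^*)\|\le L\|\be-\be^*\|^2$ for all $\be$.
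\end{ass}

\begin{ass}\label{a3}
$0<\alpha\le(np)^{-2}$, $0\le\gamma\le n^{-3/2}$ and $0<\eta\le c_0/\log(np\Gamma)$, where $c_0$ is a sufficiently small constant.
\end{ass}

Since $\|\nabla F\|\le\sqrt L$, it suffices to check Assumption \ref{a2} on a ball of fixed radius around $\be^*$. Some condition of this kind is necessary. With independent Rademacher features and $\PP(y=x_1\mid\bx)=1/2\pm1/n$, we have $\be^*=\pm(1,0,\dots,0)^T$, while the two sample laws are at total variation distance $O(n^{-1/2})$.

The bound on $\gamma$ controls the smoothing bias: at $\be^*$, the gradient of $\EE\widehat F$ is $\frac12n\gamma\bH\be^*+O(n^2\gamma^2)$. For $p\ge n$, taking $\alpha=(np)^{-2}$ instead of $1/p$ changes $\Gamma$ by only a constant factor.

Let $\cC=\{\max_j\sum_ix_{ij}^2\le Ln\}$ be the event that the column norms are bounded.

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. There are constants $c_1,C$ with the following property. For $\delta\in(0,1)$, put
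\[
\ell=\log\frac{ep}{s\delta},\qquad T=\Big\lfloor\frac{c_1\Gamma}{\eta}\sqrt{\frac n\ell}\Big\rfloor .
\]
If $n\ge Cs\ell$, then with probability at least $1-3\delta-5\PP(\cC^c)$, for all $1\le t\le T$,
\[
\|\be_t-\be^*\|\le\frac{C\sqrt s\,\Gamma}{\eta t}\qquad\text{and}\qquad\#\{j:|\beta_{t,j}|>\alpha\}\le Cs .
\]
In particular, $\|\be_t-\be^*\|^2\le Cs\ell/n$ for all $T/2\le t\le T$.
\end{theorem}

A fixed $\delta$, or $\delta=s/p$, gives the rate $s\log(ep/s)/n$. Proposition \ref{p4} shows that this is optimal over all sparse signals. The choice $\delta=e/(ns)$ gives $\ell=\log(np)$, and the tuning then uses no information on $s$ or on the signal strengths.

The improvement for strong signals involves the following measure of how inactive coordinates respond to errors elsewhere.

\begin{mydef}\label{def}
A number $\chi\ge0$ is a \emph{dependence index} if there are an entrywise nonnegative matrix $\bW$ and vector $\mathbf a$, with $\|\bW\|\le1$ and $\|\mathbf a\|\le1$, such that
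\[
|\partial_jF(\bb)|\le\chi\big\{(\bW|\bb-\be^*|)_j+a_j\|\bb-\be^*\|\big\}\qquad\text{whenever } j\notin S\text{ and } b_j=0 .
\]
\end{mydef}

An index $\chi=C\sqrt p$ always exists, by Lemma \ref{l1}. If each $x_j$ with $j\notin S$ has mean zero given $y$ and the other features, then $\chi=0$ is an index.

With $\ell=\log(np)$, define the strong and weak signals by $S_1=\{j:|\beta^*_j|\ge\ell/\sqrt n\}$ and $S_2=S\setminus S_1$. Let $m=\min_{j\in S_1}|\beta_j^*|$ and $\kappa=\|\be^*\|_\infty/m$. If $S_1$ is empty, set $m=\ell/\sqrt n$ and $\kappa=1$.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\bx$ is sub-Gaussian, in the sense that
\begin{equation}\label{sg}
\EE\exp\{2(\bx^T\bu)^2/L\}\le e\qquad\text{for all unit vectors }\bu .
\end{equation}
Let $\ell=\log(np)$, $n\ge Cs\ell$, and $T$ be as in Theorem \ref{t1}. Let $\chi$ be a dependence index, $\Theta=\min\{\chi^2,\sqrt{\ell\log\ell}\}$, and $\delta_0\in(0,1)$. With probability at least $1-\delta_0-10/n$, for all $T/2\le t\le T$,
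\[
\|\be_t-\be^*\|^2\le C\left\{\frac{s\,[1+\Theta\log^2(e\kappa)]+\log(1/\delta_0)}{n}+\sqrt{\frac\ell n}\,\|\be^*_{S_2}\|_1\right\}.
\]
\end{theorem}

For $p\ge n$, fixed $\delta_0$ and no weak signals, Theorem \ref{t2} gives the following rates, all with the same tuning.
\begin{center}
\begin{tabular}{lll}
\hline
Dependence & Signal ratio & Squared error\\\hline
$\chi=0$ & any $\kappa$ & $s/n$\\
$\chi=O(1)$ & $\kappa=O(1)$ & $s/n$\\
any $\chi$ & $\kappa=O(1)$ & $s\sqrt{\log p\log\log p}/n$\\\hline
\end{tabular}
\end{center}
Adding $s_2$ signals of size $O(\sqrt{\log p/n})$ costs $O(s_2\log p/n)$.

\medskip
\noindent{\bf Proof Sketch.} A coordinate can grow only after its accumulated gradient becomes large. Put $\theta=4\eta/\Gamma$, $\tau_t=\theta t$, $\lambda=\sqrt{\ell/n}$, $\omega=1/\log(np)$, and
\begin{gather*}
\brho_t=\theta\sum_{i<t}\bg_i,\qquad A_t=S\cup\{j:|\rho_{t,j}|>1\},\qquad \bb_t=(\be_t)_{A_t},\\
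\De_t=\bb_t-\be^*,\qquad r_t=\|\De_t\|,\qquad \bxi_t=\bg_t+\nabla F(\bb_t).
\end{gather*}
Outside the active set $A_t$, the entries of $\be_t$ are at most $\alpha$ in magnitude. We measure the sampling noise on a set $A$ by
\[
\nu(A)=\sup\big\{\|(G(\be)+\nabla F(\bb))_A\|:\ \bb\in\RR^A,\ \|\be-\bb\|_\infty\le\alpha\big\},
\]
which increases with $A$. Let $K=C_0s$ and $\eb=C_1\sqrt{K\ell/n}$, with constants chosen in Appendix \ref{dyn}, and let
\[
\cG=\cC\cap\{\nu(A)\le\eb\text{ for all }|A|\le2K\}.
\]
The next three propositions are stated under the hypotheses of Theorem \ref{t1}. The first says that the error decays while the active set is small.

\begin{pro}[Analyzing the Error]\label{p1}
On $\cG$, let $t_0\le T$ and suppose $|A_t|\le K$ for $t\le t_0$. Let $\epsilon\in[n^{-1/2},\eb]$ satisfy $\nu(A_k\cup A_t)\le\epsilon$ for all $k,t\le t_0$. Then, for $1\le t\le t_0$ and with $C$ independent of $C_0$,
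\begin{equation}\label{basic}
r_t\le C\min\{\|\be^*\|+\epsilon,\ \sqrt s/\tau_t\},\qquad \theta\sum_{i\le t_0}r_i^2\le C\sqrt s .
\end{equation}
In the setting of Theorem \ref{t2}, with $B=\|\be^*_{S_2}\|_1$, we also have
\begin{equation}\label{fine}
r_t^2\le C\Big(\frac{s}{m^2\tau_t^4}+\frac{\omega^2s}{\tau_t^2}+\frac B{\tau_t}+\epsilon^2\Big).
\end{equation}
\end{pro}

The second says that this decay keeps the active set small.

\begin{pro}[Analyzing the Active Set]\label{p2}
On $\cG$, we have $|A_t|\le K$ for all $t\le T$. Moreover, $E=\{j:\theta\sum_{t<T}|\xi_{t,j}|>1/2\}$ has fewer than $4s$ elements.
\end{pro}

The third limits which sets can be visited, and so allows a smaller $\epsilon$ in \eqref{fine}.

\begin{pro}[Counting Active Sets]\label{p3}
In the setting of Theorem \ref{t2}, let $D_0=s+\Theta\{s\log^2(e\kappa)+B/\lambda\}$. For each $0\le k<4s$ there is a deterministic family $\cA_k$ of at most $\exp\{C(D_0+k\ell)\}$ sets, each of size at most $CD_0$, with the following property. On $\cG\cap\{|E|=k\}$, some member of $\cA_k$ contains $U=E\cup\bigcup_{t\le T}A_t$.
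\end{pro}

\section{Examples}

The next result verifies our assumptions with dimension-free constants. It covers the Gaussian logistic design and the correlated probit design simulated in \cite{SHB}.

\begin{pro}\label{p4}
Let $\Si^{-1/2}\bx$ be standard Gaussian or standard multivariate $t(k)$ with $k>2$, where $\sigma^{-1}\bI\preceq\Si\preceq\sigma\bI$. Let $\PP(y=1\mid\bx)=\pi(\bx^T\vt)$, where $\pi$ is the logistic or standard normal distribution function and $\vt^T\Si\vt=\varsigma^2>0$.
\begin{enumerate}
\item[(i)] The vector $\be^*$ is a positive multiple of $\vt$, and Assumptions \ref{a1} and \ref{a2} hold with $L$ depending only on $k,\sigma,\varsigma$. In the $t(k)$ case, $\PP(\cC)\to1$ if $\log p=o(n^{1-2/k})$.
\item[(ii)] In the Gaussian case, \eqref{sg} holds and $\chi=C\|\,|\Si|\,\|$ is a dependence index.
\item[(iii)] In the Gaussian logistic case with $\Si=\bI$ and $\varsigma=1$, let $s\ge2$, $p\ge Cs$ and $n\ge s\log(ep/s)$. For every estimator, some $s$-sparse $\vt$ gives squared error at least $cs\log(ep/s)/n$ with probability at least $1/2$.
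\end{enumerate}
\end{pro}

Thus $\Sigma_{ij}=0.4^{|i-j|}$ has $\chi=O(1)$. For multivariate $t(3)$ features, Theorem \ref{t1} gives the Gaussian minimax rate even when $p=\exp(n^{1/4})$.

\section{Conclusion}

Early-stopped gradient descent on the over-parameterized hinge loss attains the minimax rate for correlated and heavy-tailed features. For sub-Gaussian features and strong signals, it improves on the near-oracle rate. We do not know whether the factor $\Theta\log^2(e\kappa)$ in Theorem \ref{t2} can be removed for every design. It would also be useful to replace the spectral bounds in our assumptions by restricted eigenvalue conditions, and to track the dependence on $L$ for nearly separable classes.

\appendix
\section*{Appendix}
Appendix \ref{dyn} records the identities satisfied by the iteration. Appendix \ref{main} deduces the theorems from the propositions. Appendix \ref{props} proves the technical lemmas and the propositions.

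\section{Gradient Descent Dynamics}\label{dyn}

{\bf Constants.} Lemma \ref{l2} fixes $C_1\ge1$, and the proof of Proposition \ref{p2} fixes the integer $C_0\ge4$. We then take $c_1$ small, and finally take the constant in $n\ge Cs\ell$ large. With Assumption \ref{a3} and $\theta T\le4c_1/\lambda$, these choices ensure
\begin{equation}\label{stand}
\begin{gathered}
\eb\le c,\qquad \omega\sqrt K\le\sqrt s,\qquad \theta T\le\sqrt s/\eb\le1/\lambda\le\sqrt n,\\
\eta\log(eT)\le c,\qquad\max\{\eta,1/\Gamma\}\le\omega,\qquad\theta\le1,\qquad p\alpha\le n^{-2}.
\end{gathered}
\end{equation}
Here $c$ is as small as needed in terms of $L$. The bound on $\eta\log(eT)$ follows from $T\le\Gamma\sqrt n/\eta$. The proofs of \eqref{basic} and Proposition \ref{p2} use the size of $C_0$ and $c_1$ only through \eqref{stand}, so this order of choice is not circular. The constants in Proposition \ref{p3} do not depend on $c_1$.

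\medskip\noindent{\bf Exponential form.} On $\cC$ we have $\|G(\be)\|_\infty\le\sqrt L$ for all $\be$, so $|2\eta g_{t,j}|\le1/2$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, the updates \eqref{alg} give
\begin{equation}\label{exp}
w_{t,j}^2=\alpha^{2-\rho_{t,j}+d^+_{t,j}},\qquad v_{t,j}^2=\alpha^{2+\rho_{t,j}+d^-_{t,j}},\qquad 0\le d^\pm_{t+1,j}-d^\pm_{t,j}\le2\eta\theta g_{t,j}^2,
\end{equation}
with $d_{0,j}^\pm=0$. Write $d_{t,j}=d^+_{t,j}+d^-_{t,j}$. One of $w_{t,j}^2$ and $v_{t,j}^2$ is at most $\alpha^2$, and both are at most $\alpha$ if $j\notin A_t$. Hence
\begin{equation}\label{small}
w_{t,j}^2+v_{t,j}^2\le|b_{t,j}|+2\alpha,\qquad\|\be_t-\bb_t\|_\infty\le\alpha .
\end{equation}
In particular, $\|(\bxi_t)_J\|\le\nu(A_t\cup J)$ for every set $J$.

\medskip\noindent{\bf Relative entropy.} Let $\bq_t=(\bw_t^2,\bv_t^2)$ and $\tilde\bg_t=(\bg_t,-\bg_t)$, and define $D(\bq,\bq')=\sum_j\{q_j\log(q_j/q_j')-q_j+q_j'\}\ge0$. For $\bq=(\bq^+,\bq^-)\ge0$ and $\be=\bq^+-\bq^-$,
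\begin{align}
D(\bq,\bq_{t+1})-D(\bq,\bq_t)&=\sum_j\big\{-2q_j\log(1+2\eta\tilde g_{t,j})+q_{t,j}(4\eta\tilde g_{t,j}+4\eta^2\tilde g_{t,j}^2)\big\}\notag\\
&\le4\eta\{\widehat F(\be)-\widehat F(\be_t)\}+8\eta^2\langle\bq+\bq_t,\tilde\bg_t^2\rangle .\label{mirror}
\end{align}
The last step uses the convexity bound $\langle\bg_t,\be_t-\be\rangle\le\widehat F(\be)-\widehat F(\be_t)$.

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{main}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l2}(a), $\cG$ has the stated probability. On $\cG$, Proposition \ref{p2} and \eqref{small} give the sparsity claim. Proposition \ref{p1} with $t_0=T$ and $\epsilon=\eb$ gives
\[
\|\be_t-\be^*\|\le r_t+n^{-2}\le C\sqrt s/\tau_t .
\]
Finally, $\tau_t\ge c/\lambda$ for $t\ge T/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{sg} and Markov's inequality, $\PP(\cC^c)\le pe^{-n}$. Taking $\delta=e/(ns)$ therefore gives $\PP(\cG^c)\le10/n$. Put $D_1=D_0+\log(1/\delta_0)$. We claim that, outside a further event of probability $\delta_0$, Proposition \ref{p1} applies with $t_0=T$ and $\epsilon^2\le CD_1/n$.

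If $D_1>s\ell$, take $\epsilon=\eb$. Otherwise apply Lemma \ref{l2}(b) to each $\cA_k$, with $d=C(D_1+k\ell)\le n$. We may assume $d\ge\log(1/\delta_0)+2+k$, so the failure probabilities sum to at most $\delta_0$. On the remaining part of $\cG$, Proposition \ref{p3} gives
\[
n\nu(U)^2\le C(D_1+|E|\ell).
\]
On the other hand, the definition of $E$ and the triangle inequality give
\[
\tfrac12\sqrt{|E|}\le\theta\sum_{t<T}\|(\bxi_t)_E\|\le4c_1\sqrt{n/\ell}\;\nu(U).
\]
Thus $|E|\ell\le64c_1^2n\nu(U)^2$. For small $c_1$, it follows that $n\nu(U)^2\le CD_1$. The claim holds with $\epsilon=\min\{\eb,\sqrt{CD_1/n}\}$.

For $T/2\le t\le T$, inequality \eqref{fine} now yields
\[
r_t^2\le C\big(s\lambda^4/m^2+s\omega^2\lambda^2+\lambda B+D_1/n\big).
\]
The first two terms are at most $s/n$, because $m\ge\ell/\sqrt n$ and $\omega=1/\ell$. Since $\Theta\le\ell$, the part $\Theta B/(\lambda n)$ of $D_1/n$ is at most $\lambda B$. Together with $\|\be_t-\bb_t\|\le n^{-2}$, this proves the theorem.
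\end{proof}

\section{Proof of Propositions \ref{p1}--\ref{p4}}\label{props}

\subsection{Technical Lemmas}

We use four standard facts, in which $\varepsilon_i$ are independent random signs.
\begin{enumerate}
\item[(F1)] If $|A|\le d$ and $d\ge1$, the class of functions $f=\one\{\bz^T\bb<a\}$ with $\bb\in\RR^A$ and $a\in\RR$ has $L_2(P)$ covering number at most $(2/r)^{Cd}$ at radius $r\le1$. For any fixed $\psi$, $\EE\sup_f|(P_n-P)f\psi|\le C\sqrt{dP\psi^2/n}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}.
\item[(F2)] If $|f|\le R$ and $Pf^2\le L$ throughout a class, then $Z=\sup_f|(P_n-P)f|$ satisfies $Z\le2\EE Z+C\sqrt{x/n}+CRx/n$ with probability at least $1-e^{-x}$ \cite{Bou}.
\item[(F3)] If $Pf^2\le L$ throughout a class and $x^2\ge8Ln$, then $\PP(nZ>x)\le4\PP(\sup_f|\sum_i\varepsilon_if(\bz_i)|>x/4)$ \cite[Lemma 2.3.7]{VW}.
\item[(F4)] If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $\Phi:\RR_+\to\RR_+$ is convex and increasing, then $\EE\Phi(\frac12\sup_a|\sum_i\varepsilon_i\varphi(a_i)|)\le\EE\Phi(\sup_a|\sum_i\varepsilon_ia_i|)$, where $a$ ranges over a bounded subset of $\RR^n$ \cite[Theorem 4.12]{LT}.
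\end{enumerate}

\begin{lemma}\label{l1}
Let $\phi(r)=\min\{r^2,r\}$ and $r=\|\bb-\be^*\|$. Then
\[
\|\be^*\|\le L^2,\qquad\|\nabla F(\bb)\|\le C\min\{r,1\},\qquad c\phi(r)\le F(\bb)-F(\be^*)\le Cr^2 .
\]
If $S\subseteq A$, $|A|\le K$ and $M\ge1$, then $\{\nabla F(\bb)/r:\bb\in\RR^A,\ \bb\ne\be^*\}$ has a $CM^{-1/2}$-net with at most $(2M)^{CK}$ points.
\end{lemma}

\begin{proof}
Assumption \ref{a1} and $\nabla F(\be^*)=0$ give $\|\nabla F((1+a)\be^*)\|\le La$. Letting $a\downarrow0$ in Assumption \ref{a2} gives $\|\bH\be^*\|\le L$, so $\|\be^*\|\le L^2$. The upper bounds follow from Assumption \ref{a2} and $\|\nabla F\|\le\sqrt L$. For $r\le L^{-2}$, integration gives
\[
F(\bb)-F(\be^*)\ge r^2/(2L)-Lr^3/3\ge r^2/(6L).
\]
Convexity gives at least linear growth beyond this radius.

For the net, first let $r\le M^{-1/2}$. Then $\nabla F(\bb)/r$ is within $LM^{-1/2}$ of the image under $\bH$ of the unit sphere of $\RR^A$, and a volume bound applies. For $r>M^{-1/2}$, use
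\[
\|\nabla F(\bb)-\nabla F(\bb')\|\le\sqrt L\,\|\one\{\bz^T\bb<1\}-\one\{\bz^T\bb'<1\}\|_{L_2(P)} .
\]
By (F1), the gradients have a $C/M$-net of the required size. It remains to discretize $1/r\in(0,\sqrt M)$ with mesh $M^{-1/2}$.
\end{proof}

\begin{lemma}\label{l2}
(a) For a constant $C_1$ independent of $C_0$, $\PP(\cG^c)\le3\delta+5\PP(\cC^c)$.

(b) Assume \eqref{sg}. Let $\cA$ be a deterministic family of at most $e^d$ sets of size at most $d$, where $1\le d\le n$. Outside an event of probability $2e^{-d}$, the event $\cC$ implies $\max_{A\in\cA}\nu(A)\le C\sqrt{d/n}$.
\end{lemma}

\begin{proof}
Take $\cA$ as in (b), without yet assuming \eqref{sg}. Let $\mathcal U$ be a union of $1/2$-nets of the unit spheres of $\RR^A$ for $A\in\cA$, with $|\mathcal U|\le(5e)^d$. Put
\[
R=\sqrt{n/d},\qquad a=2/\sqrt n,\qquad Q=\max_{\bu\in\mathcal U}P_n(|\bz^T\bu|-R)_+ .
\]
On $\cC$, the bound $\|\be-\bb\|_\infty\le\alpha$ implies $|\bz_i^T(\be-\bb)|\le\sqrt{Ln}\,p\alpha\le n^{-1/2}$. Since $n\gamma\le n^{-1/2}$,
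\[
\one\{\bz_i^T\bb<1-a\}\le\mu(\bz_i^T\be)\le\one\{\bz_i^T\bb<1+a\}.
\]
Fix $A$ and a point $\bu$ of its net. Let $\psi_\pm=\min\{(\pm\bz^T\bu)_+,R\}$ and
\[
f_{\bb}=\one\{\bz^T\bb<1+a\}\psi_+-\one\{\bz^T\bb<1-a\}\psi_- .
\]
Then $\langle G(\be),\bu\rangle\le P_nf_{\bb}+Q$. Assumption \ref{a1} and the inequality $(|x|-R)_+\le x^2/R$ give
\[
Pf_{\bb}\le-\langle\nabla F(\bb),\bu\rangle+La+L/R .
\]
By (F1) and (F2), $\sup_{\bb\in\RR^A}|(P_n-P)f_{\bb}|\le C\sqrt{d/n}$ with probability at least $1-e^{-4d}$. A union bound over the pairs $(A,\bu)$ shows that, on $\cC$ and outside an event of probability $e^{-d}$,
\begin{equation}\label{nuQ}
\max_{A\in\cA}\nu(A)\le C\sqrt{d/n}+2Q .
\end{equation}

For (b), condition \eqref{sg} gives $\PP\{P_n(\bz^T\bu)^2>5L/2\}\le e^{-4n}$. Thus $Q\le5L/(2R)$ with probability at least $1-e^{-d}$.

For (a), let $k=\min\{2K,p\}$, let $\cA$ consist of all sets of size at most $k$, and take $d=2K\ell$. This is allowed because $|\cA|\le(ep/k)^k\le e^d$. Condition on a sample in $\cC$, and put $\Xi_j=\sum_i\varepsilon_iz_{ij}$ and $\Phi(x)=\exp\{x^2/(4Lnk)\}$. Each $\Xi_j$ is sub-Gaussian with variance proxy $Ln$. By (F4) and Jensen's inequality,
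\begin{align*}
\EE_\varepsilon\Phi\Big(\frac12\max_{\bu\in\mathcal U}\Big|\sum_i\varepsilon_i(|\bz_i^T\bu|-R)_+\Big|\Big)
&\le\EE_\varepsilon\max_{|A|=k}\exp\Big(\frac1k\sum_{j\in A}\frac{\Xi_j^2}{4Ln}\Big)\\
&\le\frac1k\sum_{j=1}^p\EE_\varepsilon e^{\Xi_j^2/(4Ln)}\le\frac{\sqrt2\,p}s .
\end{align*}
Apply Markov's inequality and (F3) with $x=16\sqrt{Lnk\ell}$. This gives
\[
\PP(Q>L/R+x/n)\le4\PP(\cC^c)+4\sqrt2\,\delta/e .
\]
Since $e^{-d}\le\delta/e$ and $(1+4\sqrt2)/e<3$, part (a) follows from \eqref{nuQ}.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

\begin{proof}
All times are at most $t_0$ unless stated otherwise. Let $\cE_t=\widehat F(\be_t)-\widehat F(\be^*)$. Integrating $G+\nabla F$ along the segment from $\be^*$ to $\bb_t$ gives
\[
|\cE_t-F(\bb_t)+F(\be^*)|\le\epsilon r_t+\sqrt Lp\alpha .
\]
Since $\epsilon$ is small and $p\alpha\le\epsilon^2$, Lemma \ref{l1} yields
\begin{equation}\label{loss}
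c\phi(r_t)-C\epsilon^2\le\cE_t\le C(r_t^2+\epsilon^2).
\end{equation}
Also $\|(\bg_i)_{A_k}\|\le C\min\{r_i,1\}+\epsilon$. Hence, by \eqref{small},
\begin{equation}\label{second}
\langle\bq_k,\tilde\bg_i^2\rangle\le C(1+r_k)(\min\{r_i,1\}^2+\epsilon^2).
\end{equation}

\textbf{\textit{Step One: the error cannot rebound.}} Fix $k_0$ and let $\bar r=\max_{k_0\le i\le t_0}r_i$. For $k_0\le k\le i\le t_0$, inequality \eqref{second} gives
\[
2\eta\langle\bq_k+\bq_i,\tilde\bg_i^2\rangle\le R:=C\eta\{\phi(\bar r)+\epsilon^2\}.
\]
Fix $t\ge k_0$, and let $\bar\cE_k$ be the mean of $\cE_k,\dots,\cE_t$. Summing \eqref{mirror} from $k$ to $t$ with $\bq=\bq_k$ gives $\bar\cE_k\le\cE_k+R$. Therefore
\[
(t-k)\bar\cE_{k+1}=(t-k+1)\bar\cE_k-\cE_k\le(t-k)\bar\cE_k+R .
\]
Dividing by $t-k$ and summing over $k_0\le k<t$ gives $\cE_t\le\cE_{k_0}+2R\log(eT)$. Now \eqref{loss} implies
\[
c\phi(\bar r)\le C(r_{k_0}^2+\epsilon^2)+C\eta\log(eT)\{\phi(\bar r)+\epsilon^2\}.
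\]
The last term can be absorbed, by \eqref{stand}. Taking $k_0=0$ shows that $r_t\le C$ throughout, so $\phi(r_t)\ge cr_t^2$. We conclude that
\begin{equation}\label{mono}
r_t^2\le C(r_k^2+\epsilon^2)\qquad\text{for all }k\le t .
\end{equation}
In particular, $r_t\le C(\|\be^*\|+\epsilon)$.

\textbf{\textit{Step Two: a potential.}} Let $\bq^*$ consist of the positive and negative parts of $\be^*$, and put $\Pi_t=D(\bq^*,\bq_t)/\Gamma$. As in \eqref{second}, $\langle\bq^*+\bq_t,\tilde\bg_t^2\rangle\le C(r_t^2+\epsilon^2)$. For small $\eta$, inequalities \eqref{mirror} and \eqref{loss} give
\begin{equation}\label{pot}
\theta\sum_{i=k}^tr_i^2\le C\Pi_k+C\theta(t-k+1)\epsilon^2 .
\end{equation}

We bound $\Pi_t$ coordinatewise. By \eqref{small}, the nonlogarithmic terms of $D(\bq^*,\bq_t)$ sum to at most $\|\De_t\|_1+2p\alpha$. For the logarithmic terms, consider $a=\beta_j^*>0$; negative coordinates are symmetric. If $|\Delta_{t,j}|\le a/2$, then $w_{t,j}^2\ge a-|\Delta_{t,j}|$, so $a\log(a/w_{t,j}^2)\le2|\Delta_{t,j}|$. Otherwise, use $w_{t,j}^2v_{t,j}^2=\alpha^{4+d_{t,j}}$ and $av_{t,j}^2\le C\le1/\alpha$ to get
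\[
a\log(a/w_{t,j}^2)\le\Gamma(5a+2|\Delta_{t,j}|d_{t,j}).
\]
With $I_t=\{j\in S:|\Delta_{t,j}|>|\beta_j^*|/2\}$, we obtain
\[
\Pi_t\le5\|\be^*_{I_t}\|_1+2r_t\sum_{j\in S}d_{t,j}+(3\|\De_t\|_1+2p\alpha)/\Gamma .
\]
Thus $\Pi_0\le C\sqrt s$, and \eqref{pot} with $k=0$ proves the second bound in \eqref{basic}. By \eqref{exp},
\begin{equation}\label{drift}
\sum_{j\in S}d_{t_0+1,j}\le C\eta\theta\sum_{i\le t_0}(r_i^2+\epsilon^2)\le C\eta\sqrt s .
\end{equation}
Consequently $\Pi_t\le5\|\be^*_{I_t}\|_1+C\omega\sqrt Kr_t+Cn^{-2}$.

\textbf{\textit{Step Three: decay.}} For $t\ge1$, let $k=\lceil t/2\rceil$. Average \eqref{mono} over the starting times $k,\dots,t$ and apply \eqref{pot}. This gives
\begin{equation}\label{rec}
r_t^2\le\frac C{\tau_t}\big(\|\be^*_{I_k}\|_1+\omega\sqrt Kr_k+n^{-2}\big)+C\epsilon^2 .
\end{equation}
Put $X_t=\tau_tr_t/\sqrt s$. Since $\|\be^*_{I_k}\|_1\le2\sqrt sr_k$, inequalities \eqref{rec} and \eqref{stand} give $X_t^2\le CX_k+C$. Maximizing over $t$ shows that $X_t\le C$, which completes \eqref{basic}.

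For \eqref{fine}, constants may depend on $C_0$. Use instead $\|\be^*_{I_k}\|_1\le B+4r_k^2/m$, and define
\[
\Psi(\tau)=(m\tau)^{-2}+\omega^2+\tau B/s+\tau^2\epsilon^2/s .
\]
Suppose $m\tau_t\ge C_2$, where $C_2$ is large. Since $m\le\sqrt n$, we have $n^{-2}\le\tau_t\epsilon^2$. Thus \eqref{rec} gives
\[
X_t^2\le C\Big(\frac{X_k^2}{m\tau_t}+\omega X_k+\frac{\tau_tB+\tau_t^2\epsilon^2}s\Big)\le\frac18X_k^2+C\Psi(\tau_t).
\]
If $m\tau_t<C_2$, then $X_t^2\le C\Psi(\tau_t)$ follows from $X_t\le C$. As $\Psi(\tau_k)\le4\Psi(\tau_t)$, the number $Y=\max_{t\ge1}X_t^2/\Psi(\tau_t)$ satisfies $Y\le Y/2+C$. This proves \eqref{fine}.
\end{proof}

\subsection{Proof of Proposition \ref{p2}}

\begin{proof}
We use induction, starting from $A_0=S$. Suppose $|A_t|\le K$ for $t\le t_0<T$. Then \eqref{basic} and \eqref{drift} hold with $\epsilon=\eb$. For any set $J$ of size $4s\le K$,
\[
\Big\|\theta\sum_{t\le t_0}|\bxi_t|_J\Big\|\le\theta T\eb\le\sqrt s .
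\]
Hence $E_{t_0}=\{j:\theta\sum_{t\le t_0}|\xi_{t,j}|>1/2\}$ has fewer than $4s$ elements.

For $j\in S$, let $\rho^*_{t,j}$ be the solution $x$ of
\[
\alpha^{2-x+d^+_{t,j}}-\alpha^{2+x+d^-_{t,j}}=\beta^*_j ,
\]
and set $\rho^*_{t,j}=0$ for $j\notin S$. The left side is an increasing bijection of $\RR$ and equals $\beta_{t,j}$ at $x=\rho_{t,j}$. Thus $(\rho_{t,j}-\rho^*_{t,j})\Delta_{t,j}\ge0$ on $S$. Off $S$, \eqref{exp} gives $\rho_{t,j}\Delta_{t,j}\ge-|\rho_{t,j}|\alpha^{2+|\rho_{t,j}|}\ge-\alpha^2$. Therefore
\begin{equation}\label{monotone}
\langle\brho_t^*-\brho_t,\De_t\rangle\le p\alpha^2 .
\end{equation}
We have $|\rho^*_{0,j}|=\Gamma^{-1}\operatorname{arsinh}(|\beta_j^*|/(2\alpha^2))\le3$. Implicit differentiation shows that the partial derivatives of $x$ with respect to $d^\pm$ lie in $[-1,1]$. By \eqref{drift}, it follows that $\sum_{t\le t_0}\|\brho^*_{t+1}-\brho^*_t\|\le C\sqrt s$.

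Now define
\[
\bze_t=\brho^*_t+\theta\sum_{i<t}\nabla F(\bb_i)=\brho_t^*-\brho_t+\theta\sum_{i<t}\bxi_i .
\]
By Assumption \ref{a2} and \eqref{basic}, the first expression gives
\[
\bze_{t+1}=\bze_t+\theta\bH\De_t+\mathbf f_t,\qquad\sum_{t\le t_0}\|\mathbf f_t\|\le C\sqrt s .
\]
By \eqref{monotone} and \eqref{basic}, the second gives $\langle\bze_t,\De_t\rangle\le p\alpha^2+\tau_t\eb r_t\le C\sqrt s\,\eb$. In the norm $\|\bze\|_*=(\bze^T\bH^{-1}\bze)^{1/2}$, we therefore have
\[
\|\bze_{t+1}\|_*\le\big(\|\bze_t\|_*^2+a_t\big)^{1/2}+\|\mathbf f_t\|_*,\qquad a_t=C\theta\sqrt s\,\eb+L\theta^2r_t^2 .
\]
Here $\sum_{t\le t_0}a_t\le Cs$. Iterating, with the inequality $\sqrt{(x+y)^2+a}\le\sqrt{x^2+a}+y$ for $x,y,a\ge0$, gives
\[
\|\bze_{t_0+1}\|_*\le\Big(\|\bze_0\|_*^2+\sum_{t\le t_0}a_t\Big)^{1/2}+\sum_{t\le t_0}\|\mathbf f_t\|_*\le C\sqrt s .
\]
Every $j\in A_{t_0+1}\setminus(S\cup E_{t_0})$ has $|\zeta_{t_0+1,j}|>1/2$. Thus
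\[
|A_{t_0+1}|\le5s+4\|\bze_{t_0+1}\|^2\le Cs ,
\]
where $C$ is independent of $C_0$. Choosing $C_0\ge C$ closes the induction. Finally, $E=E_{T-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{p3}}

\begin{proof}
We work on $\cG$. Note that $\|\be^*\|+\eb\le C\min\{1,\sqrt s\kappa m\}$. For $t\ge1$, inequalities \eqref{basic} and \eqref{fine} with $\epsilon=\eb$ give $r_t\le Cf(\tau_t)$, where
\[
f(\tau)=\sqrt s\min\Big\{\kappa m,\frac1\tau,\frac1{m\tau^2}\Big\}+\sqrt s\min\Big\{1,\frac\omega\tau\Big\}+\sqrt{\frac B\tau}+\eb .
\]
This function is nonincreasing. By \eqref{stand}, the integrals of its four terms over $(0,\theta T]$ are at most $\sqrt s(2+\log\kappa)$, $C\sqrt s$, $2\sqrt{B/\lambda}$ and $\sqrt s$. Hence
\begin{equation}\label{length}
\theta\sum_{t<T}r_t\le\Lambda:=C\{s\log^2(e\kappa)+B/\lambda\}^{1/2}.
\end{equation}
The number $\Lambda\ge\sqrt s$ is deterministic.

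We give two ways to encode a set $V\supseteq U$, one for each term in the minimum defining $\Theta$. The family $\cA_k$ consists of all sets $V$ that the relevant encoding produces from samples in $\cG$ with $|E|=k$. In both cases the code includes $E$, for which there are at most $p^k\le e^{k\ell}$ choices.

\textbf{\textit{First encoding.}} Let $\bsi=\chi\theta\sum_{t<T}|\De_t|$. This vector is supported in $U$, and $\|\bsi\|\le\chi\Lambda$. Suppose $j\notin S\cup E$ first becomes active at time $t$, and put $U_t=\bigcup_{i<t}A_i$. Then $b_{i,j}=0$ for $i<t$, so Definition \ref{def} gives
\begin{equation}\label{enter}
\tfrac12<\theta\sum_{i<t}|\partial_jF(\bb_i)|\le(\bW\bsi_{U_t})_j+\chi\Lambda a_j .
\end{equation}
Write $d=s+\chi^2\Lambda^2$. It follows that $|U|\le5s+16\chi^2\Lambda^2$, and hence $\|\lceil\bsi\rceil\|^2\le2\|\bsi\|^2+2|U|\le Cd$.

Start with $V=S\cup E$. As long as some $j\notin V$ satisfies
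\[
(\bW\lceil\bsi\rceil_V)_j+\chi\Lambda a_j>\tfrac12,
\]
add the smallest such $j$ to $V$. By \eqref{enter} and induction on $t$, the final set contains $U$. Its size is at most $5s+4(\|\lceil\bsi\rceil\|+\chi\Lambda)^2\le Cd$.

This procedure is determined by $E$ and the integers $\lceil\sigma_j\rceil$, listed first for $S\cup E$ in increasing order of $j$ and then in order of addition. The list has length and sum at most $Cd$, so there are at most $e^{Cd}$ possible lists. This proves the proposition when $\Theta=\chi^2$.

\textbf{\textit{Second encoding.}} Let $M=\lceil\sqrt{\ell/\log\ell}\rceil$. For each $A\supseteq S$ with $|A|\le K$, fix in advance a net from Lemma \ref{l1}. Fix the sample, and put $\bh_t=\nabla F(\bb_t)/r_t$, with $\bh_t=0$ if $r_t=0$. Then $\|\bh_t\|\le C$.

For $t<T$, draw independent Poisson variables $N_t$ with means $M\theta r_t/\Lambda$. The process
\[
\mathbf Y_t=\frac\Lambda M\sum_{i<t}N_i\bh_i-\theta\sum_{i<t}\nabla F(\bb_i)
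\]
is a martingale in this auxiliary randomness. By \eqref{length} and Doob's inequality,
\[
\EE\sum_{t<T}N_t\le M,\qquad\EE\sum_j\max_{t\le T}Y_{t,j}^2\le4\EE\|\mathbf Y_T\|^2\le C\Lambda^2/M .
\]
By Markov's inequality, some realization exceeds neither bound by more than a factor of three. Fix one. List its sampled times with multiplicity as $t_1\le\dots\le t_N$, where $N\le3M$.

Let $\widehat\bh_l$ be a point nearest to $\bh_{t_l}$ in the net for $A_{t_l}$, and set
\[
E'=\Big\{j:\max_{t\le T}|Y_{t,j}|+\frac\Lambda M\sum_{l\le N}|h_{t_l,j}-\widehat h_{l,j}|>\frac14\Big\}.
\]
The vector thresholded here has norm at most $C\Lambda/\sqrt M$, so $|E'|\le C\Lambda^2/M$. For $0\le i\le N$, define the increasing sets
\[
V_i=S\cup E\cup E'\cup\Big\{j:\frac\Lambda M\sum_{l\le i}|\widehat h_{l,j}|>\frac14\Big\}.
\]
Since $\|\widehat\bh_l\|\le C$, we have $|V_N|\le C\Lambda^2$. For $j\notin E\cup E'$ and $t\le T$,
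\[
|\rho_{t,j}|\le\frac12+\frac14+\frac\Lambda M\sum_{l:\,t_l<t}|\widehat h_{l,j}| .
\]
Thus $A_t\subseteq V_i$ with $i=\#\{l:t_l<t\}$. In particular, $U\subseteq V:=V_N$ and $A_{t_l}\subseteq V_{l-1}$.

The last inclusion lets us reconstruct $V$ sequentially. First specify $N$, $E$ and $E'$, which determine $V_0$. Given $V_{l-1}$, specify its subset $A_{t_l}$ in at most $2^{C\Lambda^2}$ ways, and then the net point $\widehat\bh_l$ in at most $(2M)^{CK}$ ways. Together with the earlier choices, these determine $V_l$. The sampled times are not needed. The logarithm of the number of codes is at most
\[
k\ell+C\ell\Lambda^2/M+CM\Lambda^2\log(2M)\le k\ell+C\Lambda^2\sqrt{\ell\log\ell}.
\]
This proves the proposition when $\Theta=\sqrt{\ell\log\ell}$.
\end{proof}

\subsection{Proof of Proposition \ref{p4}}

\begin{proof}
(i) Let $\mathbf e=\Si^{1/2}\vt/\varsigma$, and write $\Si^{1/2}\bb=a\mathbf e+\bb_\perp$ with $\bb_\perp\perp\mathbf e$. Let $q_0$ be the density of a two-dimensional marginal of $\Si^{-1/2}\bx$, and put $q(\bu)=2\pi(\varsigma u_1)q_0(\bu)$. By rotation invariance, $F(\bb)=f(a,\|\bb_\perp\|)$, where
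\[
f(a,r)=\int_{\RR^2}(1-au_1-ru_2)_+\,q(\bu)\,d\bu .
\]
This function does not depend on $p$ or $s$. It is convex, coercive and even in $r$, and $\partial_af(0,0)<0$. It therefore has a minimizer $(a^*,0)$ with $a^*>0$. For $a>0$,
\[
\nabla^2f(a,r)=\frac1a\int\bu\bu^Tq(\bu)\Big|_{u_1=(1-ru_2)/a}\,du_2\succ0 .
\]
The functions $q_0$, $q$ and $\|\nabla q\|$ are $O((1+\|\bu\|)^{-k-2})$, with any fixed $k>2$ in the Gaussian case. Near $(a^*,0)$, the derivatives of the integrand are thus dominated by the integrable function $C(1+|u_2|)^{1-k}$. So $\nabla^2f$ is Lipschitz there. Since $f_{ar}(a^*,0)=0$, Taylor's formula gives Assumption \ref{a2} with
\[
\bH=\Si^{1/2}\{f_{aa}(a^*,0)\mathbf e\mathbf e^T+f_{rr}(a^*,0)(\bI-\mathbf e\mathbf e^T)\}\Si^{1/2}.
\]

The covariance bound in Assumption \ref{a1} is immediate. For its second part, rotate the two directions involved into a plane and use $\int\|\bu\|q_0(\bu)\,du_2\le C/|u_1|$. The expectation over a slab of half-width $a$ is then at most $C\log\frac{1+a}{1-a}\le Ca$.

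In the $t(k)$ case, $\bx_i$ is a Gaussian vector times an independent scalar $R_i$, with $\EE R_i^2<\infty$ and $\max_iR_i^2=O_P(n^{2/k})$. Conditional on the $R_i$, Bernstein's inequality gives
\[
\max_j\sum_ix_{ij}^2\le C\sum_iR_i^2+C\log(np)\max_iR_i^2
\]
with probability at least $1-1/n$. Hence $\PP(\cC)\to1$ for large enough $L$.

(ii) Condition \eqref{sg} holds for large enough $L$. For $r=\|\bb_\perp\|>0$, integrating over $u_2$ shows that $\partial_rf/r$ is the density of $\bz^T\bb$ at $1$. This is at most twice a centered Gaussian density at $1$, so it lies in $[0,1]$. Therefore
\[
\nabla F(\bb)=\psi_1(\bb)\,\Si(\bb-\be^*)+\psi_2(\bb)\,\Si^{1/2}\mathbf e
\]
for scalars $\psi_1\in[0,1]$ and $\psi_2$, taking $\psi_1=0$ when $r=0$. Lemma \ref{l1} gives $|\psi_2(\bb)|\le C\|\bb-\be^*\|$. Take $\bW$ proportional to $|\Si|$ and $\mathbf a$ proportional to $|\Si^{1/2}\mathbf e|$.

(iii) The sparse Varshamov--Gilbert bound gives a $1/2$-separated family of $(s-1)$-sparse unit vectors $\bu\in\RR^{p-1}$ with log-cardinality at least $cs\log(ep/s)$. Take $\vt=(\sqrt{1-r^2},r\bu)$. The corresponding vectors $\be^*=a^*\vt$ are $a^*r/2$-separated. The Kullback--Leibler divergences between the sample laws are at most $n\|\vt-\vt'\|^2/8\le nr^2/2$. Fano's inequality, with $r^2$ a small multiple of $s\log(ep/s)/n$, completes the proof.
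\end{proof}

\end{document}
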